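# Two Hops Suffice in the Plane: Global Relay Backbones under a Hard Information Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Multipoint-relay (MPR) selection is usually judged one node at a time, but the network pays for the union of all relay sets, its *backbone*. We determine, up to polylogarithmic factors, how well nodes that see only their induced two-hop ball can approximate the cheapest backbone. On general graphs of maximum degree Δ the best ratio is Θ(Δ). The greedy rule and the exact per-node optimum lose a factor Ω(Δ) even on unit-disk graphs.

Our main theorem gives an exponential improvement. On unit-disk graphs whose nodes know their location to constant precision, a two-hop selector achieves ratio O(log³Δ), for arbitrary relay costs and link metrics. The geometry sorts the covering constraints into sequences in which every node sees all constraints that precede its own. The nodes can therefore replay one online algorithm without communicating.

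The threshold is sharp. If the links between two-hop neighbors are removed from the view, every selector loses Ω(Δ^{1/4}). With link metrics, every two-hop selector loses Ω(log Δ/log log Δ), whereas three hops give a constant. No polynomial-time algorithm attains a constant at any horizon unless P = NP.

## 1 Introduction

Work on relay selection mostly asks each node to cover its own two-hop neighbors cheaply. Loevenich et al. (2026) cast this task as set cover under a hard information horizon and train a graph neural network to imitate the per-node optimum. Under that objective the two-hop ball contains the node's entire instance, so a horizon of two hides nothing relevant. The horizon starts to matter when a relay is paid for once, however many nodes select it. That is the objective behind control overhead in OLSR, since the relays are the nodes that generate and forward topology messages (Maccari et al. 2018). Loevenich et al. close by asking whether this coupled problem would profit from a larger radius.

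The difficulty is agreement without communication. Two nodes that could share a relay see different balls, and each may find a different relay more attractive. For general covering problems such disagreement costs a polynomial factor at every constant radius (Kuhn et al. 2016). We know of no earlier two-hop selector with ratio o(Δ), even on unit-disk graphs with exact coordinates.

We make four contributions. First, we show that optimizing each node separately loses a linear factor, and that on general graphs nothing does better (Propositions 1 and 2). Second, we give a two-hop selector with ratio O(log³Δ) on unit-disk graphs (Theorem 1). Third, we identify the information that makes this possible: the links between terminals, which are irrelevant to the per-node problem (Theorem 2). Fourth, we show what a larger radius buys. The third hop saves a polylogarithmic factor, and all further hops together save at most a constant (Theorems 3 and 4).

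## 2 The Relay Backbone under a Hard Information Horizon

Let G be a graph of maximum degree at most Δ ≥ 2. Each node x has an identifier and a relay cost c(x) > 0, and each link has a positive metric. We write N(u) and N[u] for the open and closed neighborhoods, N[A] for the union of the N[u] over u ∈ A, and B_k(u) for the k-hop ball. The *terminals* of u are the nodes at distance exactly two.

For distinct nodes u, w with a common neighbor, let L(u,w) be the set of common neighbors x that minimize the metric of the path u–x–w. The ordered pair (u,w) is a *demand* if w is a terminal of u, or if w is a neighbor whose direct link is strictly worse than that path. This is the routing-MPR rule of OLSRv2 (Clausen et al. 2014). With unit metrics it is the classical rule, in which every terminal must be covered and L(u,w) = N(u) ∩ N(w).

Node u outputs a set M(u) ⊆ N(u) that meets L(u,w) for each of its demands. The *backbone* is the union of all M(u). We write opt for the least cost of a backbone, which is the least cost of a set meeting every demand.

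A *selector* computes M(u) from the view of u. It must always be feasible, and it may use random values attached to the nodes in the view. Our lower bounds also allow shared randomness. The *ratio* of a selector is the worst case of its expected backbone cost divided by opt. Local computation is unrestricted unless we say otherwise. We compare two kinds of view.

- The **k-ball view** is the attributed subgraph induced on B_k(u).
- The **link view** is the 2-ball view without the links between two terminals. It is what neighbor discovery supplies, and it determines the per-node covering instance.

In a *unit-disk graph* the nodes are points of the plane, and two nodes are adjacent when their distance is at most 1. Fix a grid of square *cells* of side 1/100, and identify a cell with the clique of nodes in it. Nodes have *coarse locations* if each carries the index of its cell, and *exact locations* if each carries its coordinates.

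## 3 What a k-Hop Selector Can Decide about the Backbone

Theorem 1 is proved in Section 4. The other proofs are in the supplement.

**Proposition 1 (Per-node rules).** *On unit-disk graphs with unit costs and metrics, the maximum-coverage greedy and the exact per-node optimum both have ratio Ω(Δ). So does every selector with the 1-ball view, even with exact locations.*

**Proposition 2 (General graphs).** *On general graphs with relay costs, the per-node optimum has ratio at most Δ, and every selector with the 2-ball view has ratio Ω(Δ).*

**Theorem 1 (Two hops suffice in the plane).** *On unit-disk graphs with coarse locations and arbitrary relay costs and link metrics, there is a selector with the 2-ball view and ratio O(log³Δ). With exact locations it runs in polynomial time.*

**Theorem 2 (Terminal links are necessary).** *On unit-disk graphs with coarse locations and unit costs and metrics, every selector with the link view has ratio Ω(Δ^{1/4}).*

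*Proof idea.* A demand is left open exactly when two hidden bits are both zero. A competing node sees only one of the two bits, and a parity constraint makes that bit uninformative.

**Theorem 3 (A logarithmic price remains).** *On unit-disk graphs with exact locations, unit costs and link metrics in {1,…,9}, every selector with the 2-ball view has ratio Ω(log Δ/log log Δ).*

*Proof idea.* The nodes form a binary tree in which siblings cannot see each other's demands. Every level forces a new agreement between siblings, although one hidden choice would serve all levels.

**Theorem 4 (Beyond two hops).** *On unit-disk graphs with coarse locations, the 3-ball view admits ratio O(1), and ratio O(log Δ) in polynomial time. Unless P = NP, no polynomial-time algorithm approximates the cheapest backbone within any constant, even with unit costs and metrics and all coordinates as input.*

| Graphs | View | Best ratio |
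|---|---|---|
| general | 2-ball | Θ(Δ) |
| unit-disk | 1-ball | Ω(Δ) |
| unit-disk | link view | Ω(Δ^{1/4}) |
| unit-disk | 2-ball | O(log³Δ), and Ω(log Δ/log log Δ) with link metrics |
| unit-disk | 3-ball | O(1) |

*Table 1: The price of the horizon. The unit-disk rows assume coarse locations.*

## 4 A Selector That Replays an Online Algorithm

The nodes of a cell all see the same candidate relays, but they see different terminals. They therefore cannot solve one common instance. We show that they can solve common *online* instances, in which each node needs only the part that precedes its own demands.

### Sweeping a cell

Fix cells A and C such that some node of A is at Euclidean distance more than 1 from some node of C. Let Y = Y(A,C) consist of the nodes of N[A] whose cell is within distance 1 of the cell C. For u ∈ A put U_u = N[u] ∩ Y. If u ∈ A and w ∈ C, then L(u,w) ⊆ U_u.

In an ordering y_1,…,y_m of Y, *cut j* separates y_1,…,y_j from the rest. Call the ordering a *sweep* if for each j < m there is a linear order ≺_j on A such that

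$$u'\prec_j u\quad\Longrightarrow\quad U_{u'}\setminus U_u\ \text{lies on one side of cut } j. \tag{1}$$

**Lemma 1.** *Sorting Y by the coordinate perpendicular to the line through the centers of A and C gives a sweep.*

*Proof.* Choose coordinates in which the center of A is (0,0) and the center of C is (0,−h). Every point of a cell is within 0.01 of its center, so h > 0.98.

Call x = (ξ,η) ∈ Y *outer* if it lies outside U_u for some u ∈ A. An outer node satisfies 0.99 < |x| ≤ 1.01 and |x − (0,−h)| ≤ 1.03. Hence

$$2h\eta\le 1.03^2-0.99^2-h^2 .$$

This gives η < −0.44, and then |ξ| < 0.91.

For u = (a,b) ∈ A define g_u(t) = b − √(1 − (t−a)²) on [−0.91, 0.91]. An outer node (ξ,η) belongs to U_u exactly when η ≥ g_u(ξ). The functions g_u are translates of one convex function, so each difference g_u − g_{u'} is monotone.

Fix a cut j. Every set U_{u'} \ U_u consists of outer nodes. If all outer nodes lie on one side of the cut, any order satisfies (1). Otherwise the abscissa s of y_j lies in [−0.91, 0.91], and we order A by non-increasing g_u(s).

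Suppose that u' ≺_j u and that U_{u'} \ U_u has a node on each side of the cut. Then g_u − g_{u'} is positive at the abscissae of both nodes. By monotonicity it is positive at s, which contradicts u' ≺_j u. □

Whether an ordering is a sweep depends only on the sets U_u. Given a sweep, we may take for ≺_j any topological order of the digraph that has an arc u → u' whenever U_{u'} \ U_u meets both sides of cut j.

### The online rule

Each node x draws an independent *clock* θ_x, exponentially distributed with mean 1. The following lemma combines standard tools from online covering.

**Lemma 2.** *Let Z be a ground set of m nodes, and let L_1,…,L_n be nonempty subsets of Z. There is a polynomial-time rule that picks x_t ∈ L_t using only Z, its costs and clocks, and L_1,…,L_t, such that every set H meeting all the L_t satisfies*

$$\mathbb E\,c(\{x_1,\dots,x_n\})\le 2\log_2(2m+2)\,(1+\ln n)\,c(H).$$

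*Proof.* Maintain weights z_x, initially zero. On request L_t, let γ be the least cost in L_t. While the weights in L_t sum to less than 1, multiply z_x + 1/m by 1 + γ/c(x) for every x ∈ L_t. Then pick the x ∈ L_t that minimizes θ_x/z_x.

One update raises Σ_x c(x)z_x by γ Σ_{x∈L_t}(z_x + 1/m), which is less than 2γ. The quantity z_x + 1/m starts at 1/m and never exceeds 2(1 + 1/m). An update involving x multiplies it by at least 2^{γ/c(x)}. Thus the values γ of all updates involving x sum to at most c(x) log₂(2m+2). Applied to a cheapest node of L_t, this bounds the number of updates per request. Since every update involves a node of H, the final weights z* satisfy

$$\sum_x c(x)z^*_x\le 2\log_2(2m+2)\,c(H).$$

At time t, the minimum of θ_x/z_x over L_t is exponential with rate at least 1. It is independent of the minimizer, which equals x with probability at most z*_x. If x = x_t, then either θ_x ≤ z*_x ln n or this minimum exceeds ln n. So x is picked at some time with probability at most z*_x ln n + n·z*_x/n. Multiplying by c(x) and summing proves the lemma. □

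### The selector

Call a demand (u,w) *near* if w is a neighbor of u, and *far* otherwise. If a far demand has |L(u,w)| = 1, then u selects that node, which lies in every backbone. All other demands of the nodes in a cell A are placed in *groups*. Each group has a ground set and an order.

1. The near demands form one group. Its ground set is N[A], and it is ordered by identifiers.
2. For each cell C, fix a sweep of Y(A,C) and a balanced binary tree whose leaves are y_1,…,y_m in order. An internal vertex τ has a leaf set Y_τ and a cut j(τ) between its two children.
3. A far demand (u,w) with w ∈ C joins the group (A,C,τ), where τ is the lowest common ancestor of L(u,w). The ground set of this group is Y_τ. Its demands are ordered by u according to ≺_{j(τ)}, with ties broken by the identifier of w.

With exact locations we use the sweep of Lemma 1. With coarse locations we use the lexicographically first sweep, which exists by Lemma 1 and is found by exhaustive search. In both cases ≺_j is a canonical topological order.

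For each of its demands, u runs the rule of Lemma 2 on that demand's group, up to and including the demand. It adds the last pick to M(u). The pick lies in L(u,w), so the output is always feasible.

**Lemma 3 (Visible past).** *From its 2-ball view, u ∈ A can compute the ground set of the group of each of its demands, and the sequence of that group up to the demand.*

*Proof.* Since A is a clique, N[A] ⊆ B_2(u). Hence u knows A, the sets Y(A,C), and all the sets U_{u'}. All nodes of A therefore compute the same sweeps, trees and orders.

Let u' ∈ A and w' ∈ B_2(u). The view of u contains u', w', all their common neighbors, and all links among these nodes. So u can decide whether (u',w') is a demand, and can compute L(u',w') and its group. It remains to show that w' ∈ B_2(u) for every demand (u',w') that precedes a demand of u in its group.

For a near demand this holds because w' ∈ N[A]. It is also clear if u' = u. Otherwise the group is some (A,C,τ), and u' ≺_{j(τ)} u. The set L(u',w') is contained in U_{u'} and meets both sides of cut j(τ). By (1), it is not contained in U_{u'} \ U_u. So it contains a node of N[u], and w' is adjacent to that node. □

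*Proof of Theorem 1.* By Lemma 3, all nodes with demands in a group simulate initial segments of one execution of the online rule. The sequence of the group does not depend on the clocks.

Let H* be an optimal backbone. For a group with ground set Z, the set H* ∩ Z meets all its demands. The set N[A] is covered by O(1) cells, so |Z| = O(Δ). The group has O(Δ³) demands. By Lemma 2, its picks have expected cost O(log²Δ) · c(H* ∩ Z).

A node x lies in N[A] for O(1) cells A, and in Y(A,C) for O(1) pairs of cells. For each pair it lies below O(log Δ) vertices of the tree. So x belongs to O(log Δ) ground sets, and all groups together have expected cost O(log³Δ) · c(H*). The demands with a single admissible relay add at most c(H*).

With exact locations every step takes polynomial time, treating the clocks as real numbers. □

**Remark.** Coordinates determine the links between terminals. With unit metrics and exact locations, the link view is therefore enough for this selector. It needs no additional round of messages, only a position and a clock attached to each advertised node. Theorem 2 shows that coarse locations cannot serve this purpose.

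## 5 Related Work

The per-node problem and its greedy rule were analyzed by Qayyum et al. (2002). Călinescu et al. (2004) gave constant-factor algorithms for it on unit-disk graphs, using the fact that unit circles cross only once in a suitable region. Lemma 1 rests on the same fact. Its abstract form is the ABA-free property of Keszegh and Pálvölgyi (2019). Our dichotomy at one hop follows the private-terminal gadget of Loevenich et al. (2026).

Maccari et al. (2018) study the union of relay sets through integer programming and heuristics. With unit metrics, the problem is the minimum routing-cost connected dominating set of Ding et al. (2010). They give a logarithmic approximation that uses repeated rounds of communication, and logarithmic hardness on general graphs. On unit-disk graphs an approximation scheme is known when routes may be five times longer (see Kuo 2018). Theorem 4 shows that no constant is possible when shortest paths must be preserved. Its hardness part is a reduction from the recent result on hitting lines in arXiv:2612.45013.

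Our lower bounds use indistinguishability in the manner of Kuhn et al. (2016). The agreement gadget in Theorem 3 is that of Lund and Yannakakis (1994). Tiling the plane is standard for location-aware local algorithms (Wiese and Kranakis 2008), and it gives the three-hop bound directly. It fails at two hops because the nodes of a tile do not know each other's demands.

Lemma 2 is not new. It is the online covering method of Alon et al. (2009) and Buchbinder and Naor (2009), rounded with the exponential clocks of Buchbinder et al. (2013). Mansour et al. (2012) simulate online algorithms locally by exploring a growing neighborhood under a random order. The new step here is to extract from the geometry an order whose entire past lies inside a fixed two-hop ball.

## 6 Conclusion

On unit-disk graphs, the induced two-hop ball is enough to build a backbone within a polylogarithmic factor of the optimum. Slightly less information costs a polynomial factor, and so does imitating the per-node optimum. A learned selector aimed at the backbone should therefore be trained on a different target, and should be given the links between terminals or the coordinates that determine them.

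Two questions remain open. The exact power of the logarithm at two hops lies between one and three, and our lower bound uses link metrics. We also do not know whether Theorem 1 holds with no location information at all.

## References

- Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. 2009. The online set cover problem. *SIAM J. Comput.* 39(2).
- Buchbinder, N., and Naor, J. 2009. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.* 34(2).
- Buchbinder, N., Naor, J., and Schwartz, R. 2013. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*.
- Călinescu, G., Măndoiu, I., Wan, P.-J., and Zelikovsky, A. 2004. Selecting forwarding neighbors in wireless ad hoc networks. *Mobile Netw. Appl.* 9.
- Clausen, T., Dearlove, C., Jacquet, P., and Herberg, U. 2014. The Optimized Link State Routing Protocol version 2. RFC 7181.
- Ding, L., Gao, X., Wu, W., Lee, W., Zhu, X., and Du, D.-Z. 2010. Distributed construction of connected dominating sets with minimum routing cost in wireless networks. *ICDCS*.
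- Keszegh, B., and Pálvölgyi, D. 2019. An abstract approach to polychromatic coloring: shallow hitting sets in ABA-free hypergraphs and pseudohalfplanes. *J. Comput. Geom.* 10.
- Kuhn, F., Moscibroda, T., and Wattenhofer, R. 2016. Local computation: lower and upper bounds. *J. ACM* 63(2).
- Kuo, T.-W. 2018. On the approximability and hardness of the minimum connected dominating set with routing cost constraint. arXiv:1711.10680.
- Loevenich, J. F., Möhlenhof, T., Holz, L., Schwarzer, M., Hürten, T., and Lopes, R. R. F. 2026. Learning to cover locally: graph neural combinatorial optimization under a hard information horizon. arXiv:2610.00422.
- Lund, C., and Yannakakis, M. 1994. On the hardness of approximating minimization problems. *J. ACM* 41(5).
- Maccari, L., Maischberger, M., and Lo Cigno, R. 2018. Where have all the MPRs gone? On the optimal selection of multi-point relays. *Ad Hoc Netw.* 77.
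- Mansour, Y., Rubinstein, A., Vardi, S., and Xie, N. 2012. Converting online algorithms to local computation algorithms. *ICALP*.
- Qayyum, A., Viennot, L., and Laouiti, A. 2002. Multipoint relaying for flooding broadcast messages in mobile wireless networks. *HICSS*.
- *Ruling out constant-factor approximations for hitting lines and point guarding.* arXiv:2612.45013.
- Wiese, A., and Kranakis, E. 2008. Local PTAS for dominating and connected dominating set in location aware unit disk graphs. *WAOA*.

# Supplement

Several lower bounds below use a random instance. Identifiers are fixed in advance, and the bound on opt holds for every outcome. A lower bound on the average cost therefore bounds the ratio.

## A Proofs of the linear bounds

*Proof of Proposition 1.* Let ε = 1/(100n). Place the nodes

- u_i = (iε, 0) and b_i = (iε, 1), for 1 ≤ i ≤ n;
- g_± = (±0.4, 0.7);
- w_± = (±0.6, 1.5).

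The u_i form a clique, as do the b_i, and u_i is adjacent to b_j only when i = j. Each g_± is adjacent to every node except w_∓. Each w_± is adjacent exactly to g_± and the b_i. So {g_+, g_−, b_1} meets every demand, and opt ≤ 3.

The terminals of u_i are w_+, w_− and the b_j with j ≠ i. The only neighbor of u_i that covers all of them is b_i. Both the greedy and the per-node optimum thus return {b_i}, and their backbone has at least n = Ω(Δ) nodes.

Now add a node at (iε, 2). This leaves the 1-ball view of u_i unchanged and creates a terminal covered only by b_i. A feasible one-hop selector must therefore select b_i in the original graph too. □

*Proof of Proposition 2.* Let H* be an optimal backbone. The per-node optima cost at most Σ_u c(H* ∩ N(u)) ≤ Δ · opt.

For the lower bound, use unit metrics, and take two sets P and Q of d nodes of cost 1. For each e = (p,q) ∈ P × Q, add nodes u_e and w_e adjacent to p and q. Whenever distinct pairs e and e' share a node, join each of u_e, w_e to each of u_{e'}, w_{e'} through a new node of degree two.

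Choose a center z uniformly from P ∪ Q. For each e not containing z, add a node f_e adjacent to u_e and w_e. Give the nodes outside P ∪ Q positive costs that sum to at most 1. Then Δ ≤ 4d. These cheap nodes together with z meet every demand, so opt ≤ 2.

For e = (p,q), the 2-ball of u_e contains no f_{e'} with e' ≠ e. It is thus the same for z = p and z = q, and in both cases L(u_e,w_e) = {p,q}. Hence the probabilities that u_e selects the non-center in these two cases sum to at least 1. Different pairs containing z have different non-centers. The expected cost is therefore at least d² · 1/(2d) = d/2. □

## B Proof that terminal links are necessary

We first show how to realize half-planes by unit disks.

**Lemma 4.** *Let X be a finite set of rational points. Let U_i be upper half-planes and W_j lower half-planes, all rational and with no point of X on a boundary. Let κ be the least size of a subset of X meeting every nonempty set U_i ∩ W_j ∩ X. One can construct in polynomial time a unit-disk graph with the following properties.*

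1. *Its nodes form three cliques {u_i}, X ∪ {h⁺,h⁻} and {w_j}, and each clique lies in a single cell.*
2. *For x ∈ X, the node u_i is adjacent to x exactly when x ∈ U_i, and w_j is adjacent to x exactly when x ∈ W_j. The node h⁺ is adjacent to every u_i and no w_j, and the reverse holds for h⁻. No u_i is adjacent to any w_j.*
3. *With unit costs and metrics, every backbone meets all nonempty sets U_i ∩ W_j ∩ X, and opt ≤ κ + 2.*

*Proof.* Add a point h⁺ above all boundary lines and a point h⁻ below all of them. Map each point (x,y) to (δ²x, δ³y). Represent the half-planes y ≥ αx + β and y ≤ αx + β, respectively, by the nodes

$$\bigl(-\delta\alpha,\ \delta^3\beta+1-\tfrac12\delta^2\alpha^2\bigr)\qquad\text{and}\qquad\bigl(\delta\alpha,\ \delta^3\beta-1+\tfrac12\delta^2\alpha^2\bigr).$$

Their squared distances from the image of (x,y) are 1 − 2δ³(y − αx − β) + O(δ⁴) and 1 + 2δ³(y − αx − β) + O(δ⁴). A sufficiently small δ of polynomial bit length thus gives the stated adjacencies. The three cliques lie arbitrarily close to (0,1), (0,0) and (0,−1), and a translation moves these points to cell centers.

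The common neighbors of u_i and w_j are exactly U_i ∩ W_j ∩ X. Every other demand is met by h⁺ or h⁻. □

*Proof of Theorem 2.*

**Lines and points.** A *block* is a pair (k,l) ∈ [d]². Put a = kd and b = 2d²l. For (i,j) ∈ [d]², the block has a line ℓ whose heights at the abscissae 0, 1, 2, 3 are

$$y_0=2i-j+3a,\quad y_1=i+2a+b,\quad y_2=j+a+2b,\quad y_3=2j-i+3b .$$

These four integers form an arithmetic progression, so the line exists. It has *anchors* s_ℓ = (0,y_0) and t_ℓ = (3,y_3). It has *core points* p_ℓ = (1, y_1 − 1/5) and q_ℓ = (2, y_2 − 1/5). Let X consist of all anchors and core points.

The height y_1 determines (k,l,i), and y_2 determines (k,l,j). So different blocks have disjoint core points, and the lines of a block are the edges of a complete bipartite graph on its 2d core points. There are at most 6d² anchors in total.

**Random bits.** Independently in each block, choose a *center* uniformly among its 2d core points. Give each line two bits. The first is uniform and independent of everything else. The second equals the first if the center is a core point of the line, and is its complement otherwise.

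Let U_ℓ be the half-plane above ℓ − 3/10. Let W_ℓ be the half-plane below the line through (0, y_0 ± 1/10) and (3, y_3 ± 1/10). The first sign is + exactly when the first bit is 1, and the second sign is + exactly when the second bit is 1. Apply Lemma 4, with one δ for all outcomes.

The only random links are the two possible links from each w_ℓ to its own anchors. The set U_ℓ ∩ W_ℓ ∩ X consists of p_ℓ, q_ℓ, and the anchors of ℓ whose bit is 1.

**The optimum.** The set U_ℓ ∩ W_ℓ ∩ X contains the center if the two bits agree, and an anchor if they differ.

Now let ℓ' ≠ ℓ. If ℓ' is strictly above ℓ at abscissa 0 or 3, then U_ℓ ∩ W_{ℓ'} contains an anchor of ℓ. Otherwise ℓ' is at least 1 below ℓ at abscissae 1 and 2, and U_ℓ ∩ W_{ℓ'} contains no core point.

So the anchors and centers meet all nonempty sets, and opt ≤ 7d² + 2.

**Indistinguishability.** Fix a line ℓ with core points p and q. Let E_p be the event that the center of its block is p and both bits of ℓ are 0. Define E_q likewise. Each event has probability 1/(4d).

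The link view of u_ℓ reveals a bit only if the corresponding anchor lies in U_ℓ. Any other line with core point p or q crosses ℓ at abscissa 1 or 2. One of its anchors is then at least 1 below ℓ and lies outside U_ℓ. So such a line reveals at most one bit, and that bit is uniform under both events. The remaining lines of the block have complementary uniform bits under both events, and the other blocks are independent. Hence the view of u_ℓ has the same distribution under E_p and E_q.

Under both events M(u_ℓ) must contain p or q. Consequently

$$\Pr[q\in M(u_\ell)\mid E_p]+\Pr[p\in M(u_\ell)\mid E_q]\ge 1 .$$

Different lines at a center have different second core points. So each block contributes at least d²/(4d) nodes in expectation, and the backbone has expected size at least d³/4. The ratio is Ω(d), and the graph has O(d⁴) nodes. □

## C Proof of the logarithmic lower bound

*Proof of Theorem 3.*

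**Labels.** Fix k ≥ 1, and let Λ = [8k²]^k. Choose a secret σ ∈ Λ uniformly. There is a *relay* (ℓ,λ) for every *leaf* ℓ ∈ {0,1}^k and every label λ ∈ Λ.

A *vertex* is a string v ∈ {0,1}^i with 0 ≤ i < k. Define

$$\Lambda_v=\{\lambda\in\Lambda:\ \lambda_j=\sigma_j\text{ for all } j\le i\text{ with } v_j=1\}.$$

Fix a family 𝒯 of subsets of Λ with the following property. For any disjoint S_0, S_1 ⊆ Λ, each of size at most k, some T ∈ 𝒯 avoids S_0 and contains S_1. A random subset works for a given pair with probability at least 4^{−k}, and there are at most (|Λ|+1)^{2k} pairs. So such a family exists with |𝒯| = O(4^k k log|Λ|).

For a vertex v of length i, a string r ∈ {0,1}^{k−i−1} and T ∈ 𝒯, put

$$D(v,r,T)=\{(v0r,\lambda):\lambda\in\Lambda_v\cap T\}\ \cup\ \{(v1r,\lambda):\lambda\in\Lambda_v\setminus T\}.$$

Each of these sets contains one of the 2^k relays (ℓ,σ).

**The graph.** Place the relays on the x-axis inside [−0.01, 0.01], grouped by leaf in lexicographic order. For each vertex v, add a helper a_v to the group of the leaf v0…0. Let I_v be a subinterval of [−0.02, 0.02] that contains exactly the groups of the leaves extending v, with no node at an endpoint.

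Place a node u_v above the axis so that its unit disk meets the axis in I_v. Place the nodes w(v,r,T) below the axis, near the mirror image of u_v, with the same neighbors on the axis. Add hubs h^± at (0, ±0.4). Then h⁺ is adjacent to all nodes except the w-nodes, and h⁻ to all nodes except the u-nodes. No u-node is adjacent to a w-node.

The link metrics are as follows.

- Every link at a hub has metric 1.
- The link from u_v to a_v has metric 3. So does the link from w(v,r,T) to a_{v'} when v' properly extends v.
- Every link from a u-node to a relay has metric 4. So does the link from w(v,r,T) to each member of D(v,r,T).
- All other links have metric 9.

**The optimum.** Let w = w(v,r,T). If v' is a prefix of v, including v' = v, then L(u_{v'},w) = D(v,r,T). Indeed, these paths have metric 8 and all others have metric at least 12. If v' properly extends v, then a_{v'} ∈ L(u_{v'},w). For the remaining v', the two nodes have no common neighbor.

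Every demand that is not between a u-node and a w-node is met by a hub, through a path of metric 2. So the relays (ℓ,σ), the helpers and the hubs form a backbone, and opt ≤ 2^{k+1} + 1.

**What u_v sees.** Positions do not depend on σ. The node w(v',r,T) lies in B_2(u_v) only if one of v, v' is a prefix of the other. Its link metrics depend on σ only through Λ_{v'}. Call j *hidden from v* if j ≤ |v| and v_j = 0. Then neither the view of u_v nor Λ_v depends on the coordinates of σ hidden from v.

**Counting.** Let H be the selected backbone. Fix a pair (v,r). Let S_0 and S_1 be the sets of labels in Λ_v that M(u_v) contains at the leaves v0r and v1r, respectively. Call the pair *heavy* if one of these sets has more than k labels.

If the pair is not heavy, then S_0 and S_1 intersect. Otherwise some T ∈ 𝒯 avoids S_0 and contains S_1, and M(u_v) misses D(v,r,T).

Call a non-heavy pair *lucky* if some label in S_0 ∪ S_1 agrees with σ on a coordinate hidden from v. The sets S_0 and S_1 are independent of those coordinates. So a pair is lucky with probability at most 2k · k/(8k²) = 1/4. Call all remaining pairs *ordinary*.

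For a label λ, define π(λ) ∈ {0,1}^k by setting π(λ)_j = 1 exactly when λ_j = σ_j. If (v,r) is ordinary and λ ∈ S_0 ∩ S_1, then v is a prefix of π(λ). Let ℓ be the one of v0r, v1r that differs from π(λ) in position |v|+1. The relay (ℓ,λ) lies in H. It determines |v| through the first position where ℓ and π(λ) differ, and hence it determines (v,r). So there are at most |H| ordinary pairs.

Each heavy pair has a leaf with more than k relays in H, and each leaf belongs to k pairs. So there are at most |H| heavy pairs.

There are k2^{k−1} pairs in total, and therefore 2E|H| ≥ (3/4)k2^{k−1}. The ratio is Ω(k), and the graph has 2^{O(k log k)} nodes. □

## D Proof of the bounds beyond two hops

*Proof of Theorem 4.*

**Three hops.** With the 3-ball view, every node of a cell A sees all demands of all nodes of A. They compute the same set meeting these demands, and each node selects its neighbors in that set.

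An exact solution costs at most c(H* ∩ N[A]), where H* is an optimal backbone. The weighted greedy costs O(log Δ) times as much. Every node lies in N[A] for O(1) cells A, and both upper bounds follow.

**Hardness.** In Hitting Lines, one is given n rational lines in the plane and seeks the least number κ₀ of points meeting all of them. We use the theorem of arXiv:2612.45013 that, for every constant ρ, approximating Hitting Lines within ρ is NP-hard. We show that a ρ-approximation for the backbone gives a 2ρ-approximation for Hitting Lines.

After a shear, no line is vertical. Let P contain all pairwise intersections and one point on each line. Some optimal solution lies in P.

Take R = 2n + 2 vertical translates of the lines and of P. Space them so that the lines are distinct and no line of one copy contains a point of another. For each two consecutive slopes of the input, choose μ strictly between them and add two *guards* ±(S, μS). Take S so large that, for every line of every copy:

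- (S, μS) is strictly above the line if μ exceeds its slope, and strictly below it otherwise;
- the opposite holds for −(S, μS).

Let X consist of the guards and the copies of P. For each line ℓ, let U_ℓ be the half-plane above ℓ − η and W_ℓ the half-plane below ℓ + η. Choose η > 0 so small that points of X off a line are more than η from it vertically, and distinct parallel lines are more than 2η apart.

Then U_ℓ ∩ W_ℓ ∩ X consists of the points of ℓ's own copy that lie on ℓ. If ℓ and ℓ' have different slopes, U_ℓ ∩ W_{ℓ'} contains a guard. If they are parallel, this set is empty or contains U_ℓ ∩ W_ℓ.

Lemma 4 therefore yields, in polynomial time, a unit-disk graph with

$$\mathrm{opt}\le R\kappa_0+2n+2\le 2R\kappa_0 .$$

Every backbone of this graph contains a solution of Hitting Lines in each of the R copies. Given a backbone of size at most ρ · opt, the smallest of these solutions has size at most 2ρκ₀. □
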